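# THE OPTIMAL DIMENSION-FREE ORDER OF CONTINUATION FOR QUADRATIC PARAMETRIC VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly strongly regular solution trajectory of a variational inequality $f(t,u)+N_C(u)\ni 0$ is to be approximated on a grid of step size $h$, with constants independent of the dimension and of the known convex set $C$. Only evaluations of the pair $(f,\nabla f)$ are counted, and arithmetic is exact. For quadratic $f$, it is shown that the supremum of the orders attainable with $\alpha$ evaluations per step on average is $2$ for $0<\alpha<1$, is $4/(2-\alpha)$ for $1\le\alpha<2$, and is infinite for $\alpha\ge 2$. Thus the order four of Euler–Newton continuation is optimal for one evaluation per step, while two evaluations per step give every order for quadratic $f$. The lower bound covers all adaptive randomized methods and holds already for strongly convex cubic programs over a polytope. The upper bound comes from a method that evaluates Jacobians at weighted averages of future points of the trajectory.

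**Key words.** variational inequality, strong regularity, Euler–Newton continuation, order barrier, oracle complexity

**AMS subject classifications.** Primary, 49J53; Secondary, 65H20, 65K15, 65Y20

## 1. Introduction.

A continuation method follows the solution of a parameterized problem across a grid, and its accuracy is described by the order of its error in the step size. This paper asks which orders are possible, for a given number of evaluations per step, when the problem is the variational inequality

$$f(t,u)+N_C(u)\ni 0,\qquad t\in[0,1]. \tag{1.1}$$

Here $f:\mathbb R^{1+n}\to\mathbb R^n$, the set $C\subset\mathbb R^n$ is closed and convex, and $N_C$ is its normal cone mapping. Norms of vectors are Euclidean. Given the initial point $\bar u(0)$ of a solution trajectory $\bar u$, one seeks approximations $u_i$ of $\bar u(t_i)$, where $t_i=ih$ and $h=1/N$. An *evaluation* returns $f$ and its full Jacobian $\nabla f$ at one point $(t,u)$.

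Dontchev, Krastanov, Rockafellar, and Veliov [8] extended the classical Euler–Newton method [1] to (1.1). Under strong regularity they proved that

$$\max_{1\le i\le N}\|u_i-\bar u(t_i)\|=O(h^4),$$

with a constant that does not involve $n$. Their method linearizes $f$ at two points per step, and a variant of it reuses one of the two Jacobians with respect to $u$. They also observed that each additional corrector doubles the order. In this way order $p$ costs about $\log_2p$ evaluations per step.

We determine the exact cost in the first nonlinear case, where $f$ is a polynomial map of degree at most two. This case includes the Karush–Kuhn–Tucker systems of quadratically constrained quadratic programs whose linear and constant terms depend affinely on $t$. Let $p(\alpha)$ be the supremum of the orders attainable with $\alpha N+O(1)$ evaluations, uniformly over all such problems with given regularity constants and of arbitrary dimension. Our main result (Theorem 5.1) is

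$$p(\alpha)=\begin{cases}2&\text{for } 0<\alpha<1,\\[2pt] \dfrac{4}{2-\alpha}&\text{for } 1\le\alpha<2,\\[6pt] \infty&\text{for }\alpha\ge2.\end{cases} \tag{1.2}$$

In particular, order four cannot be exceeded with one evaluation per step, even with unlimited memory and a free distribution of the evaluations over the interval. The constraints cause this barrier: for quadratic equations, every order is attainable with every $\alpha>0$ (Remark 5.3). On the other hand, adding correctors is far from optimal. The infimal cost of an order $p\ge4$ is $2-4/p$ evaluations per step, which stays bounded as $p$ grows.

The saving can already be seen with two grid points. For quadratic $f$, a nearby point of the trajectory can be computed with an error of the order of its squared distance to the affine hull of the evaluation points. Let $r_A,r_B=O(h)$ be the residual vectors of two upcoming points $A,B$ relative to this hull. One evaluation at the average of their approximations, with weights proportional to $1$ and $\sqrt h$, enforces

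$$r_A+\sqrt h\,r_B=O(h^2)$$

from then on. Hence $r_A=O(h^{3/2})$. A second evaluation, near $A$, gives $r_A=O(h^3)$, and the same relation now yields $r_B=O(h^{3/2})$ at no cost. A third evaluation gives $r_B=O(h^3)$. Three evaluations thus determine both points to order six. Section 3 arranges long chains of such relations to obtain the methods needed for (1.2) (Theorem 3.2).

In section 4 we show that no method does better (Theorem 4.3). We construct a polytope on which the trajectory visits a different face at each grid point, and we choose the quadratic part of $f$ at random. An evaluation lowers the Gram matrix of the residuals by a matrix of rank at most one. The changing faces keep the new Gram matrix above a fixed multiple of the squared diagonal of the old one. A determinant estimate converts these two facts into the exponent $4/(2-\alpha)$.

The closest earlier work is [8], which builds on Robinson's strong regularity [12] and Josephy's Newton method [9]. Tracking with one linearization per step appears in [6, 15], and the elementary Proposition 2.3 below combines that idea with the analysis in [8]. Later developments include uniform regularity on compact sets [5], semismooth* path-following [13], and a Halley-type iteration for generalized equations [14]. Upper complexity bounds for smooth solution paths are given in [7, 11].

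Order barriers for iterations with memory go back at least to [4], and dimension-free lower bounds for methods using Jacobians are proved in [2, 16]. Those bounds concern a single problem. They do not account for information shared among grid points, which is the issue here. To our knowledge, both the lower bound in (1.2) and the methods of section 3 are new. Two tools in section 4 are borrowed: conditioning a Gaussian array on adaptive linear observations, as in [3], and telescoping determinants under rank-one updates, as in [10].

The scope of (1.2) should be kept in mind. It counts evaluations only. Our methods solve a bounded number of linearized variational inequalities per step, but their constants grow rapidly with the order, and no practical efficiency is claimed. The dimension must be unbounded for the question to be nontrivial, because $n+2$ evaluations determine a quadratic $f$. The lower bound applies to every larger class of functions, and for $\alpha\le1$ the upper bound needs only a Lipschitz Jacobian. For $\alpha>1$ our methods use that $f$ is quadratic, and the optimal order for general smooth $f$ is left open.

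## 2. Background on strong regularity and Newton steps.

We write $z=(t,u)$ and $\bar z(t)=(t,\bar u(t))$. The linearization of (1.1) along the trajectory is

$$G_t(v)=f(\bar z(t))+\nabla_uf(\bar z(t))(v-\bar u(t))+N_C(v).$$

**Definition 2.1.** *Let $\kappa\ge2$. Problem (1.1) with a solution trajectory $\bar u$ is called $\kappa$-regular if*

(a) *$\nabla f$ and $\bar u$ are Lipschitz continuous with constant $\kappa$, and*

(b) *for every $t\in[0,1]$ the mapping $w\mapsto G_t^{-1}(w)\cap\mathbb B_{1/\kappa}(\bar u(t))$ is single-valued and Lipschitz continuous with constant $\kappa$ on $\mathbb B_{1/\kappa^2}(0)$.*

*The class $\mathcal Q_\kappa$ consists of the $\kappa$-regular problems, of all dimensions, in which the components of $f$ are polynomials of degree at most two in $z$.*

Suppose that $f$ is quadratic, the solution sets of (1.1) are nonempty and uniformly bounded, and all solutions are strongly regular. By [8, Theorem 3.2], the solutions then form finitely many Lipschitz trajectories, along which the constants of strong regularity can be taken independent of $t$. Each of these trajectories is therefore $\kappa$-regular for large $\kappa$.

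A *method* receives $n$, $C$, $\bar u(0)$, $\kappa$, and $N$. It makes evaluations at arbitrary points of $\mathbb R^{1+n}$ and then returns $u_1,\dots,u_N$. Each evaluation point, and the output, is a measurable function of the preceding answers and possibly of a random seed.

We denote by $p_\kappa(\alpha)$ the supremum of the numbers $p$ with the following property. There is a constant $c$ such that, for every large $N$, some method making at most $\alpha N+c$ evaluations achieves $\max_i\|u_i-\bar u(t_i)\|\le ch^p$ on each problem in $\mathcal Q_\kappa$, with probability at least $1/2$. All methods constructed below are deterministic.

The next lemma is the standard estimate for a Newton step; compare [8, 9]. We include a proof to exhibit the constants.

**Lemma 2.2.** *Consider a $\kappa$-regular problem. Let $t\in[0,1]$, and let $z=(t',u)$ satisfy $e:=\|z-\bar z(t)\|\le1/(4\kappa^2)$. Then*

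$$f(z)+\nabla f(z)\big((t,v)-z\big)+N_C(v)\ni0 \tag{2.1}$$

*has a unique solution $v$ nearest to $u$, and the point $\mathcal N_t(z):=(t,v)$ satisfies*

$$\|\mathcal N_t(z)-\bar z(t)\|\le\kappa^2e^2.$$

*Proof.* Write (2.1) as $g(v)+G_t(v)\ni0$. The function $g$ is affine with Lipschitz constant at most $\kappa e$, and $\|g(\bar u(t))\|\le\kappa e^2/2$. Hence $\|g\|\le2e\le1/\kappa^2$ on $\mathbb B_{1/\kappa}(\bar u(t))$.

Let $s$ be the function in Definition 2.1(b), so that $s(0)=\bar u(t)$. The map $v\mapsto s(-g(v))$ sends this ball into itself with Lipschitz constant $\kappa^2e\le1/4$. Its fixed point $v$ is the only solution of (2.1) in the ball, and

$$\|v-\bar u(t)\|\le\kappa\|g(v)\|\le\tfrac12\kappa^2e^2+\tfrac14\|v-\bar u(t)\|.$$

This gives the estimate. It also gives $\|v-u\|\le5e/4$, whereas every other solution is farther than $1/\kappa-e\ge3e$ from $u$. ∎

**Proposition 2.3.** *Consider a $\kappa$-regular problem and let $h\le1/(4\kappa^4)$. Put $y_0=\bar z(0)$ and $y_{i+1}=\mathcal N_{t_{i+1}}(y_i)$. Then, for $0\le i\le N$ and all $t\in[0,1]$ with $|t-t_i|\le h$,*

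$$\|\mathcal N_t(y_i)-\bar z(t)\|\le4\kappa^4h^2,\qquad \|\mathcal N_{t_i}(y_i)-\bar z(t_i)\|\le16\kappa^{10}h^4. \tag{2.2}$$

*All these points are determined by the $N+1$ evaluations at $y_0,\dots,y_N$.*

*Proof.* If $\|y_i-\bar z(t_i)\|\le h$, then $\|y_i-\bar z(t)\|\le(\kappa+2)h\le2\kappa h$, and Lemma 2.2 gives the first inequality. In particular, $\|y_{i+1}-\bar z(t_{i+1})\|\le4\kappa^4h^2\le h$. By induction, $\|y_i-\bar z(t_i)\|\le4\kappa^4h^2$ for all $i$. One more application of Lemma 2.2 gives the second inequality. ∎

## 3. Continuation with shared Jacobians.

In this section the problem belongs to $\mathcal Q_\kappa$ and $\Gamma=2\kappa^2$. At any moment of the computation, let $\mathcal A$ be the affine hull of the points evaluated so far, and let $\operatorname{pr}$ be the orthogonal projection onto $\mathcal A$.

Since $\nabla f$ is affine, it is known on all of $\mathcal A$. So is $f$, because

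$$f(z)=f(z')+\tfrac12\big(\nabla f(z)+\nabla f(z')\big)(z-z').$$

Newton steps from points of $\mathcal A$ therefore require no new evaluations.

**Lemma 3.1.** *Let $h\le1/16$ and $d=\operatorname{dist}(\bar z(t),\mathcal A)$. Suppose that $d$ and $\|y^0-\bar z(t)\|$ are at most $\sqrt h/\Gamma$. Then the iteration $y^{\ell+1}=\mathcal N_t(\operatorname{pr}y^\ell)$ is well defined, and*

$$\|y^\ell-\bar z(t)\|\le\Gamma d^2+h^{2^{\ell-1}}\qquad\text{for }\ell\ge1.$$

*Proof.* With $e_\ell=\|y^\ell-\bar z(t)\|$ we have $\|\operatorname{pr}y^\ell-\bar z(t)\|^2\le e_\ell^2+d^2$. As long as $\max\{e_\ell,d\}\le1/(4\Gamma)$, Lemma 2.2 applies and gives $\Gamma e_{\ell+1}\le\max\{\Gamma e_\ell,\Gamma d\}^2$. By induction, $\Gamma e_\ell\le\max\{(\Gamma d)^2,h^{2^{\ell-1}}\}\le 1/16$ for $\ell\ge1$. ∎

We now define the method. Fix integers $1\le a\le b$. The method will spend $a+b$ evaluations on every $b$ grid points. Put

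$$q=b-a+1,\qquad p=\frac{4(b+1)}{q},\qquad W=b\,2^{ab},\qquad c_k=\frac{2^{-ab-k}}{b\Gamma}\quad(k\ge0).$$

Choose an integer $\nu$ with $2^{\nu-1}\ge p$, and define $\delta>0$ by

$$\delta^q=4\kappa Wh/c_{ab}. \tag{3.1}$$

Then $h^p\le\delta^{4b+4}=O(h^p)$. Throughout this section, implied constants and the meaning of "small $h$" depend only on $a$, $b$, and $\kappa$.

For $0\le k<ab$ and $m\ge0$, set

$$\lambda_k=b-\lfloor k/b\rfloor,\qquad\sigma_k=b-\lfloor k/a\rfloor,\qquad i(m,k)=(m+2^k)b+(k\bmod b).$$

Note that $1\le\sigma_k\le\lambda_k\le b$ and $mb\le i(m,k)<mb+W$.

For $i\ge0$, let $z_i=\bar z(\min\{ih,1\})$ and $d_i=\operatorname{dist}(z_i,\mathcal A)$. The numbers $d_i$ never increase during the computation. To *estimate* $z_i$ means to perform $\nu$ iterations of Lemma 3.1 with $t=\min\{ih,1\}$, starting from the most recently computed estimate, or from $z_0$ the first time. Whenever the lemma applies, the resulting point $\hat z_i$ satisfies

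$$\|\hat z_i-z_i\|\le\Gamma d_i^2+h^p. \tag{3.2}$$

The method begins with an evaluation at $z_0$. Next, for $i=1,\dots,W-1$ in turn, it repeats the following $\nu$ times: estimate $z_i$ and evaluate at the estimate. After this initial phase it performs rounds $m=0,1,\dots,\lfloor N/b\rfloor$, each with two parts.

1. For $i=mb,\dots,mb+b-1$, estimate $z_i$ and evaluate at the estimate. Then estimate $z_i$ again and take the $u$-component as $u_i$.
2. For $j=0,\dots,a-1$, estimate the $b$ points $z_{i(m,k)}$ with $k\equiv j\pmod a$. Evaluate at the convex combination of these estimates with weights proportional to $\delta^{-\lambda_k-\sigma_k}$.

**Theorem 3.2.** *There are constants $c$ and $N_0$, depending only on $a$, $b$, and $\kappa$, such that for $N\ge N_0$ and every problem in $\mathcal Q_\kappa$ the method is well defined. It makes at most $(1+a/b)N+c$ evaluations, all at points of $[0,1]\times C$, and*

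$$\max_{1\le i\le N}\|u_i-\bar u(t_i)\|\le c\,h^{4(b+1)/(b-a+1)}. \tag{3.3}$$

*Proof.* The number of evaluations is at most $\nu W+(a+b)(N/b+1)$. Every estimate lies in the convex set $[0,1]\times C$, and hence so does every evaluation point. Let $h$ be small, and call an index $i$ *settled* if $d_i\le\delta^{2b+1}$.

We first check when (3.2) is available. Consecutive estimates concern indices that differ by at most $W$. If the previous estimate satisfied the hypotheses of Lemma 3.1, its error is at most $2h$, so the new starting point is within $2h+2\kappa Wh$ of its target. If, in addition, $i$ is within $W$ of a settled index, then (3.1) and $q\le b$ give

$$d_i\le\delta^{2b+1}+2\kappa Wh\le c_{ab}\delta^q=O(h). \tag{3.4}$$

Both bounds are below $\sqrt h/\Gamma$. Thus (3.2) holds as long as each estimated index is within $W$ of a settled one.

In the initial phase, index $0$ serves this purpose. Each repetition replaces $d_i$ by at most $\Gamma d_i^2+h^p$. After $\nu$ repetitions $d_i=O(h^p)$, so all indices below $W$ are settled.

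We prove by induction that the following statements hold at the beginning of round $m$:

$$\text{all indices } i<mb \text{ are settled}; \tag{$A_m$}$$

$$d_{i(m,k)}\le c_k\delta^{\lambda_k}\quad\text{for }0\le k<ab. \tag{$B_m$}$$

Under $(A_m)$, every index used in round $m$ is within $W$ of the settled index $\max\{mb-1,0\}$, so (3.2) and (3.4) hold throughout that round. Statement $(A_0)$ is vacuous. Assume $(A_0),\dots,(A_m)$ and $(B_0),\dots,(B_{m-1})$. The main step is to show that, at the beginning of round $m$,

$$d_{i(m',k)}\le2c_k\delta^{\lambda_k+1}\qquad\text{whenever }0\le m'<m-2^{k-1}. \tag{3.5}$$

Fix such $m'$ and $k$, and let $l$ range over the $b$ indices in $[0,ab)$ congruent to $k$ modulo $a$. The map $r(z)=z-\operatorname{pr}z$, formed with the current $\mathcal A$, is affine and nonexpansive. It vanishes at the convex combination evaluated in round $m'$. The estimates used in that combination therefore satisfy

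$$\sum_l\delta^{-\lambda_l-\sigma_l}\,r(\hat z_{i(m',l)})=0.$$

By $(B_{m'})$ and (3.2), their errors are at most $\Gamma c_0^2\delta^{2\lambda_l}+\delta^{4b+4}$. Since $\sigma_l\le\lambda_l\le b$ and $b\Gamma c_0^2=c_{ab}\le c_k/2$, it follows that

$$\Big\|\sum_l\delta^{-\lambda_l-\sigma_l}\,r(z_{i(m',l)})\Big\|\le\frac{c_k}2+b\delta. \tag{3.6}$$

If $l<k$, then $m'+2^l<m$. The index $i(m',l)$ is then settled, and its term in (3.6) has norm at most $\delta$. If $l>k$, then $\sigma_l\le\sigma_k-1$, and by $(B_{m'})$ the term has norm at most $c_l\delta^{1-\sigma_k}$. As $\sum_{l>k}c_l\le c_k$, the remaining term satisfies

$$\delta^{-\lambda_k-\sigma_k}d_{i(m',k)}\le\frac{c_k}2+2b\delta+c_k\delta^{1-\sigma_k}\le2c_k\delta^{1-\sigma_k}.$$

The last inequality uses $\sigma_k\ge1$ and holds once $2b\delta\le c_{ab}$. This proves (3.5).

Next we derive $(B_m)$. If $k\ge ab-b$, then $\lambda_k=q$, and (3.4) suffices. If $m+2^k<2^{ab}$, then $i(m,k)<W$ is settled, which also suffices. In the remaining case $k+b<ab$, so $b\ge a\ge2$, and the number

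$$m'=m+2^k-2^{k+b}$$

satisfies $0\le m'<m-2^{k+b-1}$ and $i(m',k+b)=i(m,k)$. Applying (3.5) with $k+b$ in place of $k$, we get

$$d_{i(m,k)}\le2c_{k+b}\delta^{\lambda_{k+b}+1}\le c_k\delta^{\lambda_k}.$$

Finally, consider an index $i=mb+k$ with $0\le k<b$. If $m<2^{ab}$, it is already settled. Otherwise $i=i(m-2^k,k)$, and (3.5) applies. In either case $d_i\le\delta^{b+1}$ at the beginning of round $m$. After the evaluation at the estimate of $z_i$, (3.2) gives

$$d_i\le(\Gamma+1)\delta^{2b+2}\le\delta^{2b+1}.$$

This proves $(A_{m+1})$ and completes the induction. By (3.2) again, the second estimate of $z_i$ has error $O(\delta^{4b+4})=O(h^p)$, which is (3.3). ∎

For $(a,b)=(1,2)$ the theorem gives order six with $3/2$ evaluations per step, as in the introduction. For $a=b$ it gives order $4(b+1)$ with two evaluations per step.

## 4. A lower bound for all methods.

We begin with the constraint set. Let $N$ be large, and let $D$ be the power of two with $N^4\le D<2N^4$. Fix $\omega\in(0,1]$ and put $\eta=\omega h/20$. The case $\omega=1$ suffices for (1.2); other values are needed only in Corollary 5.2. All implied constants in this section are absolute.

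Take $N$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $D$. Let $P_i$ be the projection of $\mathbb R^D$ onto the coordinates where the $i$th of these rows equals $1$. The rows are mutually orthogonal and have zero sum, so

$$\operatorname{tr}P_i=D/2,\qquad\operatorname{tr}(P_iP_j)=D/4\quad(i\ne j). \tag{4.1}$$

Choose distinct coordinate vectors $e_1,\dots,e_N$ with $P_ie_i=0$. In the range of $P_i$, choose a polytope $B_i$ lying between the balls of radii $\eta/2$ and $\eta$ centered at the origin. Set $e_0=0$, $P_0=0$, and $B_0=\{0\}$.

In the plane, let $\varphi(t)=\omega(t,2)$ and $y_i=\omega\varphi(t_i)/\|\varphi(t_i)\|$. Define

$$C=\operatorname{conv}\bigcup_{i=0}^N\{y_i\}\times(\eta e_i+B_i)\ \subset\ \mathbb R^2\times\mathbb R^D. \tag{4.2}$$

We write $u=(y,x)$, so that $\|x\|\le2\eta$ on $C$.

For a symmetric trilinear form $T$ on $\mathbb R^D$, let $\|T\|$ be its maximum over triples of unit vectors. Let $T(x,x')$ denote the vector representing $T(x,x',\cdot)$. Put

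$$f_T(t,y,x)=\big(y-\varphi(t),\ x-T(x,x)\big). \tag{4.3}$$

This is the gradient in $u$ of $\frac12\|y-\varphi(t)\|^2+\frac12\|x\|^2-\frac13T(x,x,x)$.

**Lemma 4.1.** *If $\|T\|\le1$, then $f_T(t,\cdot)$ is strongly monotone on $C$ with modulus $1/2$, and problem (4.2)–(4.3) belongs to $\mathcal Q_\kappa$ for every $\kappa\ge2$. Its unique trajectory satisfies $\bar u(t_i)=(y_i,x_i)$, where*

$$x_i=\eta e_i+P_iT(x_i,x_i),\qquad\|x_i\|\le2\eta. \tag{4.4}$$

*In particular, $\bar u(0)=(y_0,0)$ does not depend on $T$.*

*Proof.* On $C$ we have $\|\nabla_uf_T-I\|\le4\eta\le1/2$, which gives strong monotonicity. Hence the solution is unique and is Lipschitz continuous in $t$ with constant $2\omega$. For the same reason, $G_t^{-1}$ is everywhere single-valued with Lipschitz constant $2$. The Jacobian also has Lipschitz constant at most $2$. Thus Definition 2.1 is satisfied.

We claim that, for $\|w\|\le\eta/2$, the projection of $(\varphi(t_i),w)$ onto $C$ is $v=(y_i,\eta e_i+P_iw)$. This point belongs to $C$, and

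$$v^*:=(\varphi(t_i),w)-v=\big(\mu_iy_i,\ (I-P_i)w-\eta e_i\big)\quad\text{with }\mu_i\ge1.$$

It suffices to check that $\langle v^*,v'-v\rangle\le0$ for each $v'$ in the $j$th set of the union (4.2). For $j=i$, the product vanishes.

For $j\ne i$, the angle between $y_i$ and $y_j$ is at least $2h/5$, so $\|y_i-y_j\|\ge\omega h/4=5\eta$. Since $\|y_i\|=\|y_j\|$, we obtain

$$\langle v^*,v'-v\rangle\le-\tfrac12\mu_i\|y_i-y_j\|^2+\tfrac32\eta\cdot4\eta\le-\tfrac{25}2\eta^2+6\eta^2<0.$$

The claim follows. The solution $u=(y,x)$ at $t_i$ is the projection of $u-f_T(t_i,u)=(\varphi(t_i),T(x,x))$ onto $C$. As $\|T(x,x)\|\le4\eta^2\le\eta/2$, the claim gives (4.4). ∎

We now choose $T$ at random. Let $g$ be a $D\times D\times D$ array of independent standard Gaussian variables. Let $T$ be its average over the six permutations of the indices, multiplied by $\sigma=1/(10\sqrt D)$.

The unit sphere has a $1/6$-net with at most $13^D$ points, and $\|g\|$ is at most twice the maximum of $|g|$ over triples from the net. Consequently,

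$$\mathbb P(\|T\|>1)\le2\cdot13^{3D}e^{-25D/2}\le2e^{-4D}. \tag{4.5}$$

Fix a method making at most $M<2N$ evaluations, with a seed independent of $T$. We may assume that its rules are defined for all answers and that it makes exactly $M$ evaluations. Let $q_s$ be the $x$-component of its $s$th evaluation point. The answer at that point is equivalent to the matrix $T(q_s,\cdot,\cdot)$.

Let $\mathcal F_s$ be the $\sigma$-field generated by the seed and the first $s$ answers. Put $V_s=\operatorname{span}\{q_1,\dots,q_s\}$, with $V_0=\{0\}$, and let $\Pi_s$ be the orthogonal projection onto $V_s^\perp$. Define

$$T_s'=T(\Pi_s\cdot,\Pi_s\cdot,\Pi_s\cdot),\qquad\hat T_s=T-T_s'.$$

Then $\hat T_s$ is $\mathcal F_s$-measurable. Conditionally on $\mathcal F_s$, the form $T_s'$ has the law of $\tilde T(\Pi_s\cdot,\Pi_s\cdot,\Pi_s\cdot)$, where $\tilde T$ is an independent copy of $T$.

To see this, note that $T$ is an isotropic Gaussian vector in the space of symmetric forms with the Frobenius inner product. The form $T_s'$ is its orthogonal projection onto the common kernel of the maps $S\mapsto S(q_j,\cdot,\cdot)$, $j\le s$. Given $\mathcal F_s$, the point $q_{s+1}$ is fixed. The next answer therefore reveals the component of $T_s'$ in a fixed subspace and is independent of the orthogonal component. The assertion follows by induction.

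The next lemma says that the unknown parts of $x_1,\dots,x_N$ are uniformly linearly independent after normalization. This is true even if the method has made the residuals $\Pi_sx_i$ parallel, and it is the reason for introducing the projections $P_i$.

**Lemma 4.2.** *Let $N$ be large, $0\le s\le M$, and $\gamma=1/100$. Let $Y\subset\mathbb R^D$ be an $\mathcal F_s$-measurable subspace of dimension at most $2N$. Outside an event of probability $O(N^{-2})$, one has $\|T\|\le1$ and*

$$\operatorname{dist}\Big(\sum_{i=1}^N\beta_ix_i,\,Y\Big)^2\ge\gamma^2\sum_{i=1}^N\beta_i^2\operatorname{dist}(x_i,V_s)^4\qquad\text{for all }\beta\in\mathbb R^N. \tag{4.6}$$

*Proof.* We omit the subscript $s$. If $\|\hat T\|\le2$, the map $x\mapsto\eta e_i+P_i\hat T(x,x)$ is a contraction of $\mathbb B_{2\eta}(0)$ into itself, and we let $\hat x_i$ be its fixed point. Otherwise put $\hat x_i=0$. Write $\Pi\hat x_i=r_i\rho_i$, where $r_i\ge0$ and $\rho_i$ is a unit vector in $V^\perp$. These objects can be chosen $\mathcal F$-measurable. Set $\xi_i=T'(\rho_i,\rho_i)$.

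Suppose that $\|T\|\le1$, so that $\|T'\|\le1$ and $\|\hat T\|\le2$. Subtracting the two fixed point equations gives

$$x_i-\hat x_i=r_i^2P_i\xi_i+P_i\big(T(x_i,x_i)-T(\hat x_i,\hat x_i)\big).$$

The last term has norm at most $4\eta\|x_i-\hat x_i\|$. It follows that $\|x_i-\hat x_i\|\le2r_i^2$, and hence

$$\|x_i-\hat x_i-r_i^2P_i\xi_i\|\le8\eta r_i^2,\qquad\operatorname{dist}(x_i,V)^2\le(r_i+2r_i^2)^2\le2r_i^2. \tag{4.7}$$

Let $R$ be the orthogonal projection onto the orthogonal complement of $Y+\operatorname{span}\{\hat x_1,\dots,\hat x_N\}$. Let $Z$ be the Gram matrix of the vectors $RP_i\xi_i$. We estimate $Z$ conditionally on $\mathcal F$, without conditioning on $\|T\|\le1$.

The vectors $\xi_i$ are jointly Gaussian and centered. The covariance of $T(v_1,v_2,v_3)$ and $T(v_1',v_2',v_3')$ at fixed vectors is $\sigma^2/6$ times the permanent of the matrix $(\langle v_k,v_l'\rangle)$. With $\theta_{ij}=\langle\rho_i,\rho_j\rangle$, this yields

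$$\mathbb E[\xi_i\xi_j^{\top}\mid\mathcal F]=\frac{\sigma^2}{3}\big(\theta_{ij}^2\Pi+2\theta_{ij}\rho_j\rho_i^{\top}\big). \tag{4.8}$$

The kernels of $R$ and $\Pi$ have dimension at most $3N$, so $\operatorname{tr}(P_jRP_i\Pi)=\operatorname{tr}(P_iP_j)+O(N)$. By (4.1) and (4.8), each entry of $\mathbb E[Z\mid\mathcal F]$ differs by $O(N/D)$ from the corresponding entry of

$$Z_0=\frac1{1200}\Big(I+(\theta_{ij}^2)_{i,j}\Big).$$

Here $Z_0\succeq I/1200$, since $(\theta_{ij}^2)$ is the Gram matrix of the tensors $\rho_i\otimes\rho_i$.

The matrices in (4.8) have operator norm at most $\sigma^2$. The formula for Gaussian fourth moments therefore bounds the conditional variance of each $Z_{ij}$ by $2D\sigma^4=O(1/D)$. Thus

$$\mathbb E\big[\|Z-Z_0\|_F^2\mid\mathcal F\big]=O(N^2/D+N^4/D^2)=O(N^{-2}).$$

By Markov's inequality and (4.5), both $Z\succeq I/1600$ and $\|T\|\le1$ hold outside an event of probability $O(N^{-2})$. In that case $R\hat x_i=0$, (4.7), and the Cauchy–Schwarz inequality give

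$$\Big\|R\sum_i\beta_ix_i\Big\|\ge\Big(\frac1{40}-8\eta\sqrt N\Big)\Big(\sum_i\beta_i^2r_i^4\Big)^{1/2}.$$

For large $N$ the first factor is at least $1/50$, because $\eta\le1/(20N)$. The left side is at most the distance in (4.6), and the second inequality in (4.7) finishes the proof. ∎

**Theorem 4.3.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\omega\in(0,1]$, and $M<2N$. Apply any method making at most $M$ evaluations to the random problem (4.2)–(4.3). With probability at least $1-1/(cN)$, one has $\|T\|\le1$ and*

$$\frac1N\sum_{i=1}^N\|u_i-\bar u(t_i)\|\ge\begin{cases}(1-M/N)\,(c\omega h)^2&\text{if }M<N,\\[3pt](c\omega h)^{4/(2-M/N)}&\text{if }N\le M<2N.\end{cases} \tag{4.9}$$

*Proof.* For $s<M$, apply Lemma 4.2 with $Y=V_{s+1}$, which is $\mathcal F_s$-measurable. For $s=M$, apply it with $Y$ spanned by the $x$-components of the outputs. All the conclusions hold simultaneously with probability $1-O(1/N)$, and we work on this event.

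Let $H_s$ be the Gram matrix of $\Pi_sx_1,\dots,\Pi_sx_N$. Its diagonal entries are $g_{s,i}=\operatorname{dist}(x_i,V_s)^2$. For $1\le s\le M$ there is a vector $w_s\in\mathbb R^N$ such that

$$H_{s-1}=H_s+w_sw_s^{\top},\qquad H_s\succeq\gamma^2\operatorname{diag}\big(g_{s-1,1}^2,\dots,g_{s-1,N}^2\big). \tag{4.10}$$

The first relation holds because $\dim V_s\le\dim V_{s-1}+1$, and the second is (4.6).

By (4.4), $\|x_i-\eta e_i\|\le4\eta^2$. The least singular value of the matrix with columns $x_i$ is therefore at least $\eta-4\eta^2\sqrt N\ge\eta/2$, and so

$$H_0\succeq\tfrac14\eta^2I. \tag{4.11}$$

Put $\varepsilon=(\operatorname{tr}H_M/N)^{1/2}$. We have $\varepsilon>0$ by (4.10) and (4.11), and $\varepsilon\le2\eta<1$. Taking coordinate vectors for $\beta$ in (4.6) with $s=M$, we obtain

$$\frac1N\sum_{i=1}^N\|u_i-\bar u(t_i)\|\ge\gamma\varepsilon^2. \tag{4.12}$$

If $M<N$, then $H_M$ agrees with $H_0$ on a subspace of dimension at least $N-M$. Hence $\varepsilon^2\ge(1-M/N)\eta^2/4$, which proves the first case.

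Now let $N\le M<2N$. By (4.10),

$$\frac{\det(H_{s-1}+\varepsilon^2I)}{\det(H_s+\varepsilon^2I)}=1+w_s^{\top}(H_s+\varepsilon^2I)^{-1}w_s\le1+\sum_{i=1}^N\frac{g_{s-1,i}-g_{s,i}}{\gamma^2g_{s-1,i}^2+\varepsilon^2}. \tag{4.13}$$

For each $i$, the sequence $g_{s,i}$ is nonnegative and nonincreasing. Therefore

$$\sum_{s=1}^M\frac{g_{s-1,i}-g_{s,i}}{\gamma^2g_{s-1,i}^2+\varepsilon^2}\le\int_0^\infty\frac{d\tau}{\gamma^2\tau^2+\varepsilon^2}=\frac{\pi}{2\gamma\varepsilon}.$$

Multiply the inequalities (4.13) over $s$ and use the arithmetic–geometric mean inequality. Since $M\ge N$, this gives

$$\frac{\det(H_0+\varepsilon^2I)}{\det(H_M+\varepsilon^2I)}\le\Big(1+\frac{\pi N}{2\gamma\varepsilon M}\Big)^M\le\Big(\frac2{\gamma\varepsilon}\Big)^M.$$

The numerator on the left is at least $(\eta^2/4)^N$ by (4.11). The denominator is at most $(2\varepsilon^2)^N$, because the matrix has trace $2N\varepsilon^2$. It follows that

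$$\varepsilon^{2N-M}\ge(\eta^2/8)^N(\gamma/2)^M\ge(\gamma\eta/6)^{2N}.$$

Hence $\gamma\varepsilon^2\ge(\gamma^2\eta/6)^{4N/(2N-M)}$, and (4.12) gives the second case. ∎

## 5. The optimal order.

The bounds of the preceding sections match.

**Theorem 5.1.** *For every $\kappa\ge2$, the optimal order on the quadratic class $\mathcal Q_\kappa$ is*

$$p_\kappa(\alpha)=2\ \ (0<\alpha<1),\qquad p_\kappa(\alpha)=\frac4{2-\alpha}\ \ (1\le\alpha<2),\qquad p_\kappa(\alpha)=\infty\ \ (\alpha\ge2).$$

*The values are unchanged if only deterministic methods are admitted. They are also unchanged if the class is restricted to the minimization of polynomials of degree at most three over polytopes on which they are strongly convex.*

*Proof.* For $\alpha<1$, apply Proposition 2.3 on a grid with $\lfloor\alpha N\rfloor$ steps and use the first estimate in (2.2) at the required values of $t$. This gives order two. For $\alpha=1$, the second estimate in (2.2) gives order four.

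For $1<\alpha<2$, apply Theorem 3.2 with $a=\lfloor(\alpha-1)b\rfloor$. As $b\to\infty$, the resulting orders tend to $4/(2-\alpha)$. For $\alpha\ge2$, take $a=b$ arbitrarily large.

Conversely, let $\alpha<2$, and suppose that an order $p$ larger than the stated value were attainable with $M=\lfloor\alpha N+c\rfloor$ evaluations. By Lemma 4.1 and (4.5), the corresponding methods would have error $O(h^p)$ on the random problem with $\omega=1$, with probability at least $1/2-o(1)$. Since $M/N\to\alpha$, Theorem 4.3 shows that this probability is $O(1/N)$, a contradiction.

The last two assertions hold because our methods are deterministic and the problems in Lemma 4.1 belong to the restricted class. ∎

The problem in Theorem 4.3 depends on $N$. In Hilbert space, where methods are defined in the same way, one problem exhibits the barrier along a whole sequence of grids.

**Corollary 5.2.** *Let $1\le\alpha<2$. For each $N$, fix a deterministic method for problems in $\ell^2$ that makes at most $\alpha N$ evaluations. Then there is a single $2$-regular quadratic problem on a compact convex set $C\subset\ell^2$, strongly monotone on $C$, such that*

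$$\max_{1\le i\le N}\|u_i-\bar u(t_i)\|\ge\Big(\frac{ch}{\log_2N}\Big)^{4/(2-\alpha)}$$

*for all sufficiently large powers of two $N$. Here $c>0$ is an absolute constant.*

*Proof.* For $j\ge j_0\ge2$, take independent copies of (4.2)–(4.3) with $N=2^j$ and $\omega=1/j$. Form their orthogonal sum, whose constraint set is the product of the individual sets. This product is compact, since the $j$th factor lies in the ball of radius $2/j$ about the origin. By (4.5), the norms of the tensors $T_j$ are almost surely bounded, so the sum defines a quadratic map on $\ell^2$.

The method for $N=2^j$ acts as a randomized method for the $j$th summand, with the other tensors as its seed. For large $j_0$, the failure probabilities in Theorem 4.3 have sum less than one. Hence some realization satisfies $\|T_j\|\le1$ and (4.9), with $M=\lfloor\alpha N\rfloor$, for every $j\ge j_0$. This gives the stated bound.

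For this realization, the estimates in the proof of Lemma 4.1 hold in every summand. The trajectory has Lipschitz constant at most $2(\sum_{j\ge2}j^{-2})^{1/2}\le2$. The sum is therefore $2$-regular and strongly monotone on $C$. ∎

*Remark* 5.3. No such barrier exists for quadratic equations. If $C=\mathbb R^n$, Definition 2.1 gives $\|\nabla_uf(\bar z(t))^{-1}\|\le\kappa$, and $\bar u$ is smooth. Differentiating $f(\bar z(t))=0$ yields, for $k\ge2$,

$$\nabla_uf(\bar z)\,\bar u^{(k)}=-\sum_{j=1}^{k-1}\binom{k-1}{j}\nabla^2f\big(\bar z^{(j)},\bar z^{(k-j)}\big).$$

Thus $\|\bar u^{(k)}\|$ is bounded in terms of $\kappa$ and $k$ alone. Given $p$, apply Proposition 2.3 on a grid with $\lfloor\beta N\rfloor$ steps, add a fixed number of Newton steps at each node, and interpolate by piecewise polynomials of a fixed degree. This gives order $p$. For any $\alpha>0$, it uses at most $\alpha N+O(1)$ evaluations once $\beta$ is small enough.
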